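# Necessary and sufficient conditions for inference on realized treatment effects with independent units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set for the realized average treatment effect must cover it conditionally on the effects of the treated units. Independence between effects and untreated outcomes is known to be sufficient. We ask what is necessary. Units are iid, at least two are treated, and the law of the untreated shock given the effect is only known to lie in a family $\mathcal F$. The family is arbitrary, except that it contains a centered law with finite positive variance.

We bound the shortest attainable length above and below, in finite samples, by one explicit functional of $\mathcal F$. The bounds agree up to constant factors in its value and arguments, and up to a term of the order of the usual standard error. They yield necessary and sufficient conditions for bounded intervals, and for root-$n$ intervals, to exist at every level. If any method attains the root-$n$ rate at every level, then a studentized interval with a fixed critical value is valid at every sample size. For scale-invariant families, we compute the exact limiting worst-case size of the $t$-test on samples with no dominant observation. Conditional symmetry and mean independence are not enough for informative inference, whereas conditionally centered log-concave shocks are.

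## 1. Introduction

With few treated units, researchers often regard the individual treatment effects as fixed numbers and report a confidence interval for their average. Alvarez and Ferman (2025) observe that, if effects are in fact stochastic, this amounts to inference on the *realized* treatment effect: coverage is claimed conditionally on the effects. They show that the methods of Conley and Taber (2011) and Ferman and Pinto (2019) have this property when effects are independent of untreated outcomes, or when untreated outcomes remain iid given the effects. Otherwise these methods are only guaranteed to give prediction intervals. They also note that their argument does not cover studentized tests.

These are strong sufficient conditions for particular methods. This paper asks which restrictions are needed by *any* method. We consider iid units and restrictions of the following form: the conditional law of a unit's untreated shock, given its effect, belongs to a known family $\mathcal F$. Examples are mean independence, conditional symmetry, conditional moment bounds, shape constraints, and independence with a known shock distribution. We only require that $\mathcal F$ contain a centered law with finite positive variance.

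First, we bound the length of the shortest valid confidence set for every such family and every number $n\ge2$ of treated units (Theorem 1). Both bounds depend on $\mathcal F$ through one functional, computed from one law at a time. The upper bound comes from an explicit interval. The lower bound applies to every method, with any finite number of controls. For fixed $n$, bounded intervals exist at every level if and only if no fixed amount of conditional probability can sit in a unit interval arbitrarily far from zero.

Next, we characterize the families that allow intervals of length $n^{-1/2}$ at every level (Theorem 2). Whenever some method achieves this, a studentized interval with a fixed critical value is valid for all $n\ge2$. If $\mathcal F$ is scale invariant, the unequal-variance $t$-statistic itself can be used. Thus a statistic left out by the existing theory works whenever any method does.

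Finally, for scale-invariant families, we find how large the critical value must be on samples in which no observation dominates (Theorem 3). The limiting worst-case size of the $t$-test is an explicit function of two indices of $\mathcal F$. When both vanish, any critical value above the normal one can be used on such samples without losing finite-sample validity.

Several literatures are close to ours. Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017) allow unrestricted heteroskedasticity with few clusters, but need a common center; see the survey by Alvarez, Ferman and Wüthrich (2025). Chen, Kiesel and Woody (2026) study studentized inference in randomized experiments with a few dominant units. The idea that anti-concentration can replace knowledge of scale comes from confidence intervals based on one observation (Abbott and Rosenblatt, 1963; Blachman and Machol, 1987; Edelman, 1990). For iid data, Giné, Götze and Mason (1997) characterize asymptotic normality of the $t$-statistic, and Griffin (2002) characterizes its tightness. Our Condition 2 is a uniform analog of Griffin's truncated-moment criterion.

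Our lower bound uses the hidden-tail idea of Bahadur and Savage (1956); see also Dufour (1997) and the recent preprint *How many observations does a confidence interval need?* Describing optimal accuracy by a modulus follows Donoho and Liu (1991) and Low (1997). Polyanskiy and Wu (2019) do so for estimating averages of many fixed parameters. Here coverage must hold over unbounded effects and an arbitrary family of shock laws, and the modulus is explicit. Romano and Wolf (2000) combine finite-sample validity with the normal critical value in the limit, for bounded iid data.

Our results have two limitations. They do not cover restrictions that tie the conditional laws to one another, such as independence with an unknown shock distribution. They also describe what is possible without supplying calibrated critical values: the constants in Theorem 1 are large, and the threshold in Corollary 3 is not explicit.

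## 2. Leading example

### 2.1 Setup

Units $1,\dots,n$ are treated, and $N_0$ further units are controls. Assignment is fixed. Potential outcomes are
$$Y_i(0)=\mu+\epsilon_i,\qquad Y_i(1)=Y_i(0)+\alpha_i,$$
and the pairs $(\alpha_i,\epsilon_i)$ are iid. The target is $\bar\alpha=n^{-1}\sum_{i\le n}\alpha_i$. As in Alvarez and Ferman (2025), a $(1-\gamma)$-confidence set $\mathcal C$ for the realized effect must satisfy
$$P[\bar\alpha\in\mathcal C\mid\alpha_1,\dots,\alpha_n]\ge1-\gamma\quad\text{a.s.}\tag{1}$$
We write $\bar Y$ for the mean of the treated outcomes, $S^2=\sum_{i\le n}(Y_i-\bar Y)^2$ and $s^2=S^2/(n-1)$.

*Example 1.* A few cities adopt a job-training program, and $Y$ is the change in employment. Local demand conditions determine $\epsilon_i$. They plausibly also affect how useful training is.

### 2.2 Intervals based on the control distribution need independence

Suppose the controls reveal $\mu$ and the law of $\epsilon_i$. Let $Q$ be the quantile function of $\bar\epsilon=n^{-1}\sum_{i\le n}\epsilon_i$. The Conley–Taber lower bound is $\bar Y-\mu-Q(1-\gamma)$.

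**Proposition 1.** *Suppose $\epsilon_i$ has a continuous law. This bound satisfies (1) for every $\gamma\in(0,1)$ if and only if $\alpha_i$ and $\epsilon_i$ are independent.*

*Proof.* Sufficiency is immediate. Conversely, $P[\bar\epsilon\le Q(u)\mid\alpha_1,\dots,\alpha_n]$ is at least $u$ and has mean $u$, so it equals $u$. Hence $\bar\epsilon$ is independent of the effects. With $\varphi_i(t)=E[e^{\mathrm it\epsilon_i}\mid\alpha_i]$, this says $\prod_i\varphi_i(t)=(E\varphi_1(t))^n$ a.s. Taking squared moduli and expectations gives $E|\varphi_1(t)|^2=|E\varphi_1(t)|^2$. So $\varphi_1(t)$ is a.s. constant for each $t$. ∎

To relax independence, one must therefore change the method.

### 2.3 Two relaxations under which every method fails

A first attempt is to allow a small correlation.

**Proposition 2.** *Let $(\alpha_i,\epsilon_i)$ be bivariate normal with $E\epsilon_i=0$, known positive variances and known correlation $\rho$, where $0<|\rho|<1$. Let $\mu$ be known. If $\mathcal C$ satisfies (1) for every value of $\theta=E\alpha_i$, then $P_\theta[\bar\alpha+t\in\mathcal C]\ge1-\gamma$ for all $\theta$ and $t$.*

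*Proof.* Take $\mu=0$. Given the effect vector $a$, the treated outcomes are independent normals with a fixed variance and means $(1+\lambda)a_i-\lambda\theta$, where $\lambda\ne0$. Conditional coverage is continuous in $\theta$. Applying (1) to rational $\theta$ shows that, for Lebesgue-almost every $a$, coverage is at least $1-\gamma$ for all $\theta$. The data have the same law at $(a,\theta)$ and at $(a+t\mathbf 1,\ \theta+t(1+\lambda)/\lambda)$. Integrating over $a$ gives the claim. ∎

A second attempt is to assume that $\epsilon_i$ is symmetric about zero given $\alpha_i$. This removes conditional bias, and with homogeneous effects it justifies the sign test. Now let one treated unit have effect $-x$ and a shock equal to $\pm x$. Half of the time its outcome is exactly $\mu$, however large $x$ is. If such units are rare, the controls give no warning either. Yet (1) requires coverage when such a unit is treated. Section 3.5 confirms that no method escapes this problem.

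### 2.4 A relaxation that works

The last argument needs a shock that lands in a narrow window far from zero. Suppose instead that, given $\alpha_i$, the shock has mean zero and a log-concave density. Its scale and skewness may depend on the effect in any way. A large shock is then unlikely to cancel a large effect precisely, so it shows up in the dispersion of the treated outcomes. We show below that the unequal-variance $t$-interval, with a suitable fixed critical value, then satisfies (1) for all $n,N_0\ge2$.

*Example 1 (continued).* This allows training to be most useful in the most volatile labor markets. It does not allow training to be most useful where demand falls.

## 3. General results

### 3.1 Setting

Let $\mathcal F$ be a family of laws on $\mathbb R$. Let $\mathcal M(\mathcal F)$ be the set of laws of $(\alpha_i,\epsilon_i)$ under which the conditional law of $\epsilon_i$ given $\alpha_i$ belongs to $\mathcal F$ almost surely. The following is maintained throughout.

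**Assumption 1.** $\mathcal F$ contains a law $F_0$ with mean zero and variance $\sigma^2\in(0,\infty)$.

We take $\mu$ to be known and equal to zero. This strengthens the negative results, and Corollary 2 treats unknown $\mu$. A set $\mathcal C$ may depend measurably on the treated outcomes, on finitely many controls and on independent randomization.

**Definition 1.** $\mathcal C$ is *valid* at level $\gamma$ if it satisfies (1) under every law in $\mathcal M(\mathcal F)$.

A *configuration* is a list $(a_i,F_i)_{i\le n}$ with $a_i\in\mathbb R$ and $F_i\in\mathcal F$. It generates treated outcomes $Y_i=a_i+\epsilon_i$, with independent $\epsilon_i\sim F_i$.

**Lemma 1.**

1. *A set that uses only treated outcomes, and covers $\bar a$ with probability at least $1-\gamma$ in every configuration, is valid.*
2. *Consider a configuration in which $a_i=a_k$ implies $F_i=F_k$, and draw the controls independently from $F_0$. Then every valid set covers $\bar a$ with probability at least $1-\gamma$.*

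*Proof.* For part 1, condition on the effects. For part 2, fix $a^*\notin\{a_1,\dots,a_n\}$. Let a unit have effect $a^*$ and shock law $F_0$ with probability $1-\pi$. For each $i$, let it have effect $a_i$ and shock law $F_i$ with probability $\pi/n$. This law is in $\mathcal M(\mathcal F)$. The effect vector $(a_1,\dots,a_n)$ has positive probability, so (1) applies to it. The law of the controls is within $N_0\pi$ of $F_0^{N_0}$ in total variation. Let $\pi\to0$. ∎

We measure length in designs where the usual assumptions hold. Let $L(\mathcal C;\tau)$ be the supremum of the median diameter of $\mathcal C$ over designs in which all shocks are iid $F_0$ and the effects are fixed numbers with $n^{-1}\sum_i(a_i-\bar a)^2\le\tau^2$. A lower bound on $L$ is thus a price paid for robustness even when there is no dependence.

### 3.2 The shortest attainable length

A *window* is a law $F\in\mathcal F$ together with an interval $[x-M,x+M]$, where $M\ge0$. For $\epsilon\sim F$, its *mass*, *mean* and *visibility* are
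$$q=P[|\epsilon-x|\le M],\qquad b=E\big[\epsilon\,\big|\,|\epsilon-x|\le M\big],\qquad v=E\min\Big\{\frac{(\epsilon-x)^2}{M^2},1\Big\}.$$
When $M=0$, the minimum is read as $\mathbf 1\{\epsilon\ne x\}$. Note that $1-q\le v\le1$. Define
$$\Omega_{n,\delta}(r)=\sup\Big\{\frac{|b|}{v+1/n}:\ \text{windows with }q\ge\delta\text{ and }M\le r\Big\},$$
with $\sup\emptyset=0$. This is nondecreasing in $r$.

To interpret $\Omega$, give a unit the effect $-x$. A shock in the window then produces an outcome of size at most $M$, and shifts $\sum_iY_i$ away from $\sum_i\alpha_i$ by $b$ on average. About $1/(v+1/n)$ units can do this together without changing the appearance of the sample.

With $\ell=\log(5e/\gamma)$, consider the interval
$$\mathcal I_\gamma=\bar Y\pm\frac{\ell}{n}\Big\{25\,S+6\,\Omega_{n,\gamma/5}(2S)\Big\}.$$

**Theorem 1.** *Let $n\ge2$ and $\tau>0$.*

1. *For $\gamma\in(0,1)$, $\mathcal I_\gamma$ covers $\bar a$ with probability at least $1-\gamma$ in every configuration. It is therefore valid, and*
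$$L(\mathcal I_\gamma;\tau)\le\frac{12\ell}{n}\,\Omega_{n,\gamma/5}\big(3(\sigma+\tau)\sqrt n\big)+\frac{71\ell(\sigma+\tau)}{\sqrt n}.$$
2. *For $\gamma\le1/20$, every valid set, with any finite number of controls, satisfies*
$$L(\mathcal C;\tau)\ge\frac1{4n}\,\Omega_{n,10\gamma}\big(\tau\sqrt n/4\big)-\frac{4\sigma+\tau}{\sqrt n}.$$

*Proof.* See Appendix A. ∎

The interval $\mathcal I_\gamma$ uses neither $\tau$ nor the controls. The theorem settles the existence question with few treated units.

**Corollary 1.** *Fix $n\ge2$. If*
$$\lim_{|x|\to\infty}\ \sup_{F\in\mathcal F}F([x,x+1])=0,\tag{2}$$
*then $\mathcal I_\gamma$ is bounded in every sample, for every $\gamma$. If (2) fails, then for each $\tau>0$ and all sufficiently small $\gamma$, every valid set has $L(\mathcal C;\tau)=\infty$.*

*Proof.* We have $\big||b|-|x|\big|\le M$ and $1/n\le v+1/n\le2$. So $\Omega_{n,\delta}(r)$ is finite if and only if the windows with $q\ge\delta$ and $M\le r$ have bounded centers. Under (2) this holds for all $\delta$ and $r$. If (2) fails, subdividing unit intervals shows that, for each $r>0$, it fails for some $\delta>0$. Apply Theorem 1. ∎

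### 3.3 Root-$n$ inference and studentized statistics

Let $\psi(u)=\max\{-1,\min\{1,u\}\}$.

**Condition 1 (no distant clusters of mass).** For every $\delta>0$ there is a $K$ such that every window with $q\ge\delta$ has $|x|\le K(1+M)$.

**Condition 2 (centering).** There is a $B$ such that, for all $F\in\mathcal F$ and $t\ge1$,
$$|E_F\,\psi(\epsilon/t)|\le B\big\{E_F\,\psi(\epsilon/t)^2+t^{-2}\big\}.$$

Letting $t\to\infty$ shows that Condition 2 forces every integrable law in $\mathcal F$ to have mean zero. The condition holds for all symmetric laws, integrable or not. We call $\mathcal F$ *scale invariant* if it is closed under multiplying the shock by any positive constant.

**Theorem 2.** *The following are equivalent.*

- (a) *For every $\gamma\le1/20$, there are $\tau>0$ and valid sets $\mathcal C_n$, using any finite numbers of controls, with $\limsup_n\sqrt n\,L(\mathcal C_n;\tau)<\infty$.*
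- (b) *For every $\gamma\in(0,1)$, there is a $K_\gamma$ such that $\bar Y\pm K_\gamma\sqrt{(1+s^2)/n}$ covers $\bar a$ with probability at least $1-\gamma$, in every configuration with $n\ge2$.*
- (c) *Conditions 1 and 2 hold.*

*If $\mathcal F$ is scale invariant, $1+s^2$ may be replaced by $s^2$ in (b).*

*Proof.* See Appendix B. ∎

Statement (a) concerns large samples and arbitrary methods. Statement (b) concerns one elementary method and includes $n=2$. The constant 1 in (b) only fixes a unit of measurement. The result extends to the difference in means.

**Corollary 2.** *Suppose Conditions 1 and 2 hold, $\mu$ is unknown and $n,N_0\ge2$. Let $\bar Y_0$ and $s_0^2$ be the sample mean and variance of the controls. Then*
$$\bar Y-\bar Y_0\pm\sqrt2\,K_{\gamma/2}\sqrt{\frac{1+s^2}{n}+\frac{1+s_0^2}{N_0}}$$
*is valid. If $\mathcal F$ is scale invariant, the two ones may be dropped, giving the unequal-variance $t$-interval.*

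*Proof.* Condition on the effects of all $n+N_0$ units. Each group is then a configuration, with $a_i=\mu+\alpha_i$ for the treated and $a_i=\mu$ for the controls. Apply (b) to each group at level $\gamma/2$, and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. Then integrate out the effects of the controls. ∎

### 3.4 How large must the critical value be?

In this section $\mathcal F$ is scale invariant. Our first index measures how much mass can cluster away from zero:
$$\kappa=\lim_{\eta\downarrow0}\ \sup_{F\in\mathcal F}\ \sup_{x\ne0}F\big([x-\eta|x|,\ x+\eta|x|]\big).$$
The second measures the bias that an unobserved tail can create. When $F([-1,1])>0$, let $k_F=-\log F([-1,1])$, and let $b_F$ and $\sigma_F^2$ be the mean and variance of $\epsilon$ given $|\epsilon|\le1$. Define, with $\inf\emptyset=\infty$,
$$\beta=\inf\Big\{\beta'\ge0:\ \text{for some }C,\ \ |b_F|\le\beta'\sigma_F\sqrt{k_F}+Ck_F\ \text{ for all such }F\in\mathcal F\Big\}.$$
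For a standard normal $Z$, put
$$p_\beta(c)=\sup_{k\ge0}\ e^{-k}\,P\big[|Z+\beta\sqrt k|>c\big],\qquad p_\infty(c)=1.$$
Finally, let $T=\sqrt n(\bar Y-\bar a)/s$ and $\Lambda=\max_i|Y_i-\bar Y|/S$, with $\Lambda=1$ if $S=0$. The statistic $\Lambda$ is observable. It tends to zero in probability when outcomes are iid with finite positive variance.

**Theorem 3.** *If $\mathcal F$ is scale invariant, then for every $c>0$,*
$$\lim_{\eta\downarrow0}\ \sup\ P\big[|T|>c,\ \Lambda\le\eta\big]=\max\{\kappa,\ p_\beta(c)\},$$
*where the supremum is over all $n\ge2$ and all configurations.*

*Proof.* See Appendix C. ∎

For $\beta<\infty$, the function $p_\beta$ is continuous and decreases strictly from one to zero. Let $c_\gamma$ solve $p_\beta(c_\gamma)=\gamma$. When $\beta=0$, this is the usual two-sided normal critical value.

**Corollary 3.** *Let $\mathcal F$ be scale invariant.*

1. *Suppose $\gamma>\kappa$, $\beta<\infty$ and $c>c_\gamma$. For some $\eta>0$, the set that equals $\bar Y\pm cs/\sqrt n$ when $\Lambda\le\eta$, and $\mathbb R$ otherwise, is valid for every $n\ge2$. If $\kappa=0$, then $\mathbb R$ can be replaced by $\bar Y\pm Ks/\sqrt n$ for a finite $K$.*
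2. *Suppose $\gamma<\kappa$, or $\beta=\infty$, or $c<c_\gamma$. Then for no $\eta>0$ are there valid sets $\mathcal C_n$, $n\ge2$, that are contained in $\bar Y\pm cs/\sqrt n$ whenever $\Lambda\le\eta$.*

*Proof.* See Appendix C. ∎

### 3.5 Examples

The table applies these results to several restrictions, for $\gamma\le1/20$. Appendix D gives the calculations.

| Law of $\epsilon_i$ given $\alpha_i$ | Conclusion |
|---|---|
| Symmetric about zero, or mean zero | $L(\mathcal C;\tau)=\infty$ for every valid set and all $n\ge2$, $\tau>0$ |
| Mean zero, $p$-th absolute moment at most 1, $1<p<2$ | Optimal length of order $n^{1/p-1}$, for fixed $\gamma$ and $\tau$ |
| Symmetric about zero and unimodal | $\kappa=\beta=0$ |
| Mean zero and log-concave | $\kappa=\beta=0$ |
| A multiple of $Z+W$, with $W$ independent of $Z$, $EW=0$ and $EW^2\le\rho^2$ | $\kappa=0$, $\beta=\rho$ |

In the last three rows, Theorem 2 and Corollary 2 apply. Independence is therefore far from necessary, although removing conditional bias is not sufficient.

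## Appendix A. Proof of Theorem 1

### A.1 Upper bound

**Lemma 2.** *Let $Y_i=a_i+\epsilon_i$, $i\le m$, be independent, with shock laws in $\mathcal F$ and $m\le n$. Let $R^2=\sum_iY_i^2$, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$. With probability at least $1-2.5\delta$,*
$$\Big|\sum_i\epsilon_i\Big|\le7.2\,\ell R+2.6\,\ell\,\Omega_{n,\delta}(R).$$

*Proof.* Let $M$ be a $\delta$-quantile of $R$, so that $P[R\le M]\ge\delta$ and $P[R<M]\le\delta$. For unit $i$, take the window of radius $M$ centered at $-a_i$. It corresponds to the event $H_i=\{|Y_i|\le M\}$, so its mass is at least $\delta$. Let $b_i$ be its mean. Its visibility is $v_i=E\xi_i$, where $\xi_i=\min\{Y_i^2/M^2,1\}$. Put $D=\sum_iv_i$.

On $\{R\le M\}$ we have $\sum_i\xi_i\le1$. Since $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$,
$$\delta\le e\,E\,e^{-\sum_i\xi_i}\le\exp\{1-(1-e^{-1})D\}.$$
Thus $D\le1.6\ell$. By the definition of $\Omega$,
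$$\sum_i|b_i|\le(D+1)\,\Omega_{n,\delta}(M)\le2.6\,\ell\,\Omega_{n,\delta}(M).\tag{3}$$

Let $\mu_i=E[Y_i\mid H_i]\in[-M,M]$. Then
$$\sum_i(\epsilon_i-b_i)=\sum_i(Y_i-\mu_i)\mathbf 1_{H_i}+\sum_i(Y_i-\mu_i)\mathbf 1_{H_i^c}.$$

The first sum has independent centered terms bounded by $2M$, with total variance at most $M^2D$. By Bernstein's inequality, its absolute value is at most $M(\sqrt{2D\ell}+4\ell/3)\le3.2\,\ell M$, except with probability $2e^{-\ell}$.

For the second sum, let $J=\sum_i\mathbf 1_{H_i^c}$. Since $Ee^J\le e^{(e-1)D}$, we have $J\le(e-1)D+\ell\le4\ell$, except with probability $e^{-\ell}$. In that case the second sum is at most $2\sum_i|Y_i|\mathbf 1_{H_i^c}\le2R\sqrt J\le4\ell R$ in absolute value.

Finally, $M\le R$ except with probability $\delta$. Combine these bounds with (3). The total failure probability is at most $\delta+3\delta/e<2.5\delta$. ∎

To prove part 1, split the treated units into groups $A$ and $A'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Conditionally on the outcomes in $A'$, apply Lemma 2 with $\delta=\gamma/5$ to the variables $Y_i-\bar Y_{A'}$, $i\in A$. The decomposition of $S^2$ into within-group and between-group parts gives
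$$\sum_{i\in A}(Y_i-\bar Y_{A'})^2\le\frac n{|A'|}S^2\le3S^2.$$
Repeat with the groups exchanged. With probability at least $1-\gamma$,
$$n|\bar Y-\bar a|\le14.4\sqrt3\,\ell S+5.2\,\ell\,\Omega_{n,\gamma/5}(\sqrt3S)\le25\,\ell S+6\,\ell\,\Omega_{n,\gamma/5}(2S).$$
Validity follows from Lemma 1. In the designs that define $L$, we have $ES^2\le n(\sigma^2+\tau^2)$. So $S\le\sqrt{2n}\,(\sigma+\tau)$ with probability at least $1/2$, which gives the length bound. ∎

### A.2 Lower bound

Let $r=\tau\sqrt n/4$. Take a window $(F,x,M)$ with $q\ge10\gamma$ and $M\le r$. Put
$$d=v+1/n,\qquad j=\max\{1,\lfloor1/(2d)\rfloor\}.$$
Then $1/(4d)\le j\le n$. Let $\zeta_1,\dots,\zeta_j$ be iid copies of $\epsilon-x$ given $|\epsilon-x|\le M$, where $\epsilon\sim F$. We claim that
$$q^j\ge10\gamma,\qquad E\sum_{i\le j}\zeta_i^2\le r^2.\tag{4}$$
This is clear for $j=1$. For $j\ge2$ we have $jv\le1/2$ and $q\ge3/4$. Hence $q^j\ge1-jv\ge1/2\ge10\gamma$, and the expectation is at most $jM^2v/q\le r^2$.

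Choose $h$ with $nh^2\le6r^2$ such that $x+h$ is not an atom of $F_0$. Let $e_1,\dots,e_j$ be iid $F_0$. We compare two designs. In both, the treated units $i>j$ have effect $h$ and shock law $F_0$, and the controls are drawn from $F_0$. All draws are independent.

- In design I, unit $i\le j$ has effect $\zeta_i$ and shock $e_i$.
- In design II, unit $i\le j$ has effect $e_i-x$ and shock $\epsilon_i\sim F$.

Let $\theta_{\rm I}$ and $\theta_{\rm II}$ be the two average effects. Almost surely $e_i-x\ne h$. So Lemma 1, applied conditionally on the effects, shows that in each design $\mathcal C$ misses that design's average effect with probability at most $\gamma$.

In design II, all $j$ shocks fall in the window with probability $q^j$. Given this event, the data and $(e_i)_{i\le j}$ have the same joint law as in design I. By (4), in design I,
$$P[\theta_{\rm II}\notin\mathcal C]\le\gamma/q^j\le1/10,\qquad P[\theta_{\rm I}\notin\mathcal C]\le1/20.$$

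Next, $n(\theta_{\rm I}-\theta_{\rm II})=\sum_{i\le j}(\zeta_i+x-e_i)$ has mean $jb$ and variance at most $r^2+n\sigma^2$. By Chebyshev's inequality, except with probability $1/16$,
$$n|\theta_{\rm I}-\theta_{\rm II}|\ge j|b|-4\sqrt{r^2+n\sigma^2}\ge\frac{|b|}{4d}-(4\sigma+\tau)\sqrt n.$$
By Markov's inequality, $\sum_i\zeta_i^2\le10r^2$ except with probability $1/10$.

The four failure probabilities sum to less than $1/3$. Hence there is a fixed value of $(\zeta_i)$ with $\sum_i\zeta_i^2\le10r^2$ at which, with probability above $2/3$,
$$\operatorname{diam}\mathcal C\ge\frac{|b|}{4nd}-\frac{4\sigma+\tau}{\sqrt n}.$$
The corresponding effects have sum of squares at most $16r^2=n\tau^2$, so this design enters the definition of $L(\mathcal C;\tau)$. Take the supremum over windows. ∎

## Appendix B. Proof of Theorem 2

We use an intermediate statement:

> (W) For every $\delta>0$ there is a $K$ such that $|b|\le K(Mv+\sqrt v)$ for every window with $q\ge\delta$.

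**(a) implies (W).** We may take $\delta\le1/2$. Apply the lower bound of Theorem 1 with $\gamma=\delta/10$. It gives $K$ and $n_0\ge2$ such that $\Omega_{n,\delta}(\tau\sqrt n/4)\le K\sqrt n$ for all $n\ge n_0$. Take a window with $q\ge\delta$. If $v=0$, then $|b|\le K/\sqrt n$ for all large $n$, so $b=0$. Otherwise let $n=\lceil\max\{n_0,\,16M^2/\tau^2,\,1/v\}\rceil$. Then
$$|b|\le2K\sqrt n\,v\le2K\big(\sqrt{n_0+1}+4M/\tau+v^{-1/2}\big)v.$$
Since $v\le\sqrt v$, (W) follows.

**(W) implies (b).** Since $\sqrt v\le\frac12\sqrt n\,(v+1/n)$, (W) gives $\Omega_{n,\delta}(r)\le K(r+\sqrt n)$. Also $S\le\sqrt n\,s$. So the half-length of $\mathcal I_\gamma$ is at most $K_\gamma\sqrt{(1+s^2)/n}$, with $K_\gamma$ free of $n$.

If $\mathcal F$ is scale invariant, apply this to the outcomes $\lambda Y_i$. The event $\{|\bar Y-\bar a|>K_\gamma\sqrt{(\lambda^{-2}+s^2)/n}\}$ then has probability at most $\gamma$. Let $\lambda\to\infty$.

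**(b) implies (a).** Use Lemma 1, the bound $Es^2\le2(\sigma^2+\tau^2)$ and Markov's inequality.

**(W) implies (c).** Condition 1 follows from $|x|\le|b|+M\le(K+1)(1+M)$. For Condition 2, take the window $[-t,t]$, for which $v=E\psi(\epsilon/t)^2$. If $v>1/2$, then $|E\psi(\epsilon/t)|\le1\le2v$. Otherwise $q\ge1/2$, and (W) with $\delta=1/2$ gives
$$|E\psi(\epsilon/t)|\le|b|/t+v\le(K+1)v+K\sqrt v/t\le(2K+1)(v+t^{-2}).$$

**(c) implies (W).** Take a window with $q\ge\delta$, and let
$$t\ge\max\big\{1,\ |x|+M,\ (2B/\delta)(|x|+M)\big\}.$$
By Condition 1, this holds whenever $t\ge K(1+M)$, for a constant $K$ that depends only on $\delta$ and $\mathcal F$. On the window, $\psi(\epsilon/t)=\epsilon/t$. Also $E[\epsilon^2;|\epsilon-x|\le M]\le b^2+E[(\epsilon-x)^2;|\epsilon-x|\le M]$. Since $t\ge M$, it follows that
$$|E\psi(\epsilon/t)|\ge\delta|b|/t-v,\qquad E\psi(\epsilon/t)^2\le v+b^2/t^2.$$
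Condition 2 now gives $\delta|b|\le(1+B)tv+B(b^2+1)/t$. Because $|b|\le|x|+M$, we have $Bb^2/t\le\delta|b|/2$. Therefore
$$\delta|b|/2\le(1+B)tv+B/t.$$
Take $t=K(1+M)+v^{-1/2}$, or let $t\to\infty$ if $v=0$. This gives (W). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 3

Write $U=\sum_i\epsilon_i$, so that $T=\sqrt{(n-1)/n}\;U/S$. For independent outcomes and $r>0$, define
$$D(r)=\frac1n\sum_{i<j}\min\Big\{\frac{(Y_i-Y_j)^2}{r^2},1\Big\}.$$
Each summand lies in $[0,1]$ and shares an index with fewer than $2n$ summands. Hence $\operatorname{Var}D(r)\le2ED(r)$. Since $S^2=n^{-1}\sum_{i<j}(Y_i-Y_j)^2$, we obtain
$$\operatorname{Var}(S^2)\le2r^2ES^2\quad\text{if }\max_{i,j}|Y_i-Y_j|\le r\text{ a.s.}\tag{5}$$

### C.1 Upper bound

The supremum in the theorem is monotone in $\eta$, so it has a limit $\pi$. We may assume $\pi>0$ and $\beta<\infty$. Take $\eta\to0$ and configurations along which $P[|T|>c,\Lambda\le\eta]\to\pi$. Let $G=\{\Lambda\le\eta\}$. As $G$ has positive probability, $n\ge\eta^{-2}\to\infty$. We pass to subsequences freely.

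*Step 1: on $G$, the scale is deterministic.* On $G$ we have $|Y_i-Y_j|\le2\eta S$. So $D(r)=S^2/r^2$ for $r\ge2\eta S$, and $D(r)\ge1/(4\eta^2)$ for $r\le2\eta S$.

The function $ED(r)$ is continuous and tends to zero as $r\to\infty$. Its limit as $r\to0$ is at least $P[G]/(4\eta^2)$, which eventually exceeds $1/\eta$. Choose $r$ with $ED(r)=1/\eta$. By scale invariance, we may rescale the configuration so that $r^2=\eta$.

The variance bound gives $\eta D(r)\to1$ in probability. In particular, $D(r)<1/(4\eta^2)$ with probability tending to one. On that event, $G$ implies $S^2=\eta D(r)$. Therefore
$$P[G,\ |S-1|>u]\to0\quad\text{for every }u>0.\tag{6}$$

*Step 2: on $G$, the location is deterministic.* Adding a constant to all effects changes none of $U$, $S$ and $\Lambda$. So we may assume that zero is a median of the average of the laws of the $Y_i$. By the arithmetic–geometric mean inequality, all outcomes are strictly positive with probability at most $2^{-n}$, and likewise all strictly negative. Together with (6), this gives
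$$P\big[G,\ \max_i|Y_i|>3\eta\big]\to0.\tag{7}$$

*Step 3: some effect is large.* Suppose $|a_i|>\sqrt\eta$ for some $i$, along a subsequence. The event $\{|Y_i|\le3\eta\}$ requires $\epsilon_i$ to lie within $3\sqrt\eta\,|a_i|$ of $-a_i$. Its probability is at most $\kappa+o(1)$. By (7), $\pi\le\kappa$.

*Step 4: all effects are small.* Otherwise $\max_i|a_i|\le\sqrt\eta$. Let $t=2\sqrt\eta$ and $H=\{\max_i|\epsilon_i|\le t\}$. By (7), $P[G\setminus H]\to0$. So $k=-\log P[H]$ is bounded, and we may assume $k\to k_\infty$. Given $H$, the shocks remain independent. Let $m$ and $V$ be the conditional mean and variance of $U$.

Given $H$, inequality (5) holds with $r=3t\to0$. By (6), for every $u>0$ the conditional probability of $\{|S-1|\le u\}$ is at least $\pi-o(1)$. These two facts force $\limsup E[S^2\mid H]\le1$. Since $E[S^2\mid H]\ge(1-1/n)V$, we may assume $V\to V_\infty\le1$.

Apply the definition of $\beta$ to the laws of $\epsilon_i/t$, and sum using the Cauchy–Schwarz inequality. For every $\beta'>\beta$ there is a $C$ with
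$$|m|\le\beta'\sqrt{Vk}+Ctk.$$
So we may assume $m\to m_\infty$, with $|m_\infty|\le\beta\sqrt{V_\infty k_\infty}$.

Given $H$, the summands of $U$ are uniformly small. By Lindeberg's theorem, $U$ converges conditionally to $N(m_\infty,V_\infty)$. Using (6) again,
$$\pi\le e^{-k_\infty}P\big[|\sqrt{V_\infty}\,Z+m_\infty|\ge c\big]\le e^{-k_\infty}P\big[|Z+\beta\sqrt{k_\infty}|>c\big]\le p_\beta(c).\qquad∎$$

### C.2 Lower bound

In each construction below, units with different shock laws have different effects.

*The term $\kappa$.* For each integer $m\ge2$, scale invariance gives $F\in\mathcal F$ and $x\in\{-1,1\}$ with $F([x-1/m,x+1/m])\ge\kappa-1/m$. Give unit 1 the effect $-x$ and the law $F$. Add $2m$ units, half with effect $1/m$ and half with effect $-1/m$. Give them a rescaling of $F_0$ so small that all their shocks are below $m^{-2}$ in absolute value with probability tending to one.

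With probability at least $\kappa-o(1)$, we then have $|U|\ge1-3/m$, $S^2\sim2/m$ and $\max_i|Y_i-\bar Y|=O(1/m)$. On this event $\Lambda\to0$ and $|T|\to\infty$. So $\pi\ge\kappa$.

*The term $p_\beta(c)$.* Zero effects and iid $F_0$ shocks give $\pi\ge P[|Z|>c]$. This settles the case $\beta=0$.

Now fix $0\le\beta'<\beta$ and $k>0$. For every integer $C$ there is an $F\in\mathcal F$ with
$$|b_F|>\beta'\sigma_F\sqrt{k_F}+Ck_F.\tag{8}$$
If some such $F$ has $k_F=0$, it is a bounded law with nonzero mean. Give it to all units, with half the effects equal to $1$ and half to $-1$. As $n\to\infty$, we get $\Lambda\to0$ and $|T|\to\infty$, so $\pi=1$.

Otherwise $0<k_F<1/C$, because $|b_F|\le1$. Let $C\to\infty$ and $n=2\lfloor k/(2k_F)\rfloor$, so that $n\to\infty$ and $nk_F\to k$. Give all units the law $F$, with half the effects equal to $\sqrt{C/n}$ and half to $-\sqrt{C/n}$. The event $H=\{\max_i|\epsilon_i|\le1\}$ has probability tending to $e^{-k}$.

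Given $H$, we have $ES^2=(n-1)\sigma_F^2+C$ and $|Y_i-Y_j|^2\le8+8C/n=o(ES^2)$. By (5), $S^2/ES^2\to1$ and $\Lambda\to0$ in conditional probability. Also, $U$ has conditional mean $nb_F$ and variance $n\sigma_F^2$. Along a subsequence, one of two cases holds.

- If $n\sigma_F^2/C\to\infty$, then $S^2/(n\sigma_F^2)\to1$ and $U$ is asymptotically normal. By (8), its standardized mean is at least $\beta'\sqrt k-o(1)$ in absolute value.
- If $n\sigma_F^2=O(C)$, then $S$ and $U-nb_F$ are $O_p(\sqrt C)$, while (8) gives $n|b_F|\ge C(k-o(1))$. So $|T|\to\infty$.

In both cases $\pi\ge e^{-k}P[|Z+\beta'\sqrt k|>c]$. Taking the supremum over $\beta'<\beta$ and $k>0$ gives $\pi\ge p_\beta(c)$, including when $\beta=\infty$. ∎

### C.3 Proof of Corollary 3

In part 1, Theorem 3 gives $\eta>0$ and $\gamma'<\gamma$ with $P[|T|>c,\Lambda\le\eta]\le\gamma'$ in every configuration. Lemma 1 then gives the first claim.

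Suppose also that $\kappa=0$. For each $\delta>0$ there is $\eta'>0$ such that every window with $q\ge\delta$ has $M\ge\eta'|x|$. This gives Condition 1.

For Condition 2, scale invariance lets us take $t=1$. Put $v=E\psi(\epsilon)^2$. The case $v>1/2$ is trivial. If $v\le1/2$, then $k_F\le2v$ and $\sigma_F^2\le2v$. For $\beta'>\beta$ and the corresponding $C$, it follows that
$$|E\psi(\epsilon)|\le|b_F|+v\le(2\beta'+2C+1)v.$$
So Theorem 2 applies, and we take $K=K_{\gamma-\gamma'}$.

In part 2, such a set would miss $\bar a$ whenever $|T|>c$ and $\Lambda\le\eta$. In one of the configurations of Section C.2, this event has probability above $\gamma$. That contradicts Lemma 1. ∎

## Appendix D. Calculations for the examples

**Symmetry, or mean zero.** Take the law with mass $1/2$ at each of $\pm x$, and the window $\{x\}$. Letting $x\to\infty$ gives $\Omega_{n,1/2}(0)=\infty$. Apply the lower bound of Theorem 1.

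**Bounded $p$-th moment.** Since the mean is zero, Hölder's inequality gives $q|b|\le(1-q)^{1-1/p}\le v^{1-1/p}$. Hence $\Omega_{n,\delta}(r)\le n^{1/p}/\delta$.

Conversely, let $y=n^{1/p-1}/2$. Put mass $1/n$ at $(n-1)y$ and the rest at $-y$. This law is in the family, and the window $\{-y\}$ gives $\Omega_{n,1/2}(0)\ge n^{1/p}/4$. Since $1/p>1/2$, both bounds of Theorem 1 have order $n^{1/p-1}$.

**Symmetric unimodal laws.** Symmetry gives $b_F=0$, so $\beta=0$. Away from zero, the density at $u$ is at most $1/(2|u|)$. So $\kappa=0$.

**Two observations for the remaining families.** Each consists of rescalings of laws with uniformly bounded densities and second moments. For these laws, the mass of $[x-\eta|x|,x+\eta|x|]$ is at most a constant times $\min\{\eta|x|,x^{-2}\}$ when $\eta\le1/2$. So $\kappa=0$.

To bound $\beta$, truncate such a law at an arbitrary $M$, and let $p=P[|\epsilon|>M]$. Let $b$ and $\sigma_M^2$ be the conditional mean and variance, and let $k=-\log(1-p)$. We must show that $|b|\le\beta'\sigma_M\sqrt k+CMk$. Since $|b|\le M$, the last term handles all $p$ bounded away from zero. Only $p\to0$ needs attention.

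**Log-concave laws.** Centered log-concave laws with variance one have uniformly bounded densities and uniformly exponential tails (Lovász and Vempala, 2007, Section 5). Their squares are therefore uniformly integrable. Uniformly as $p\to0$, we get $\sigma_M\to1$ and
$$(1-p)|b|\le\sqrt{p\,E[\epsilon^2;|\epsilon|>M]}=o(\sqrt p).$$
Hence $\beta=0$.

**The family $Z+W$.** Uniformly as $p\to0$,
$$(1-p)|b|\le E[|Z|;|\epsilon|>M]+\rho\sqrt p=(\rho+o(1))\sqrt p.$$
Shifting $Z$ increases $|Z|$ stochastically. So
$$(1-p)\sigma_M^2\ge E\min\{(Z+W-b)^2,p^{-1/2}\}-\sqrt p\ge E\min\{Z^2,p^{-1/2}\}-\sqrt p\to1.$$
Hence $\beta\le\rho$.

For the reverse inequality when $\rho>0$, let $W$ be a centered Bernoulli$(u)$ variable rescaled to variance $\rho^2$, and take $M=u^{-1/4}$. As $u\to0$, we have $k\sim u$, $\sigma_M\to1$, $|b|\sim\rho\sqrt u$ and $Mk=o(\sqrt u)$. Hence $\beta\ge\rho$.
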